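# Dual Predictions for Random Escape Routing: How Small Can the Error Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A predicted dual solution speeds up minimum-cost flow by an amount that depends on its infinity norm error. In this work, we determine how small this error can be in random escape routing, where such predictions are produced by convolutional networks. On an obstacle-free $w\times w$ board with about $2\rho w$ random pins, we give a closed-form prediction that never looks at the pins. Its error has order $\log w$ for $\rho<1$, order $w^{2/3}$ for $\rho=1$, and order $w^{1/2}$ for $1<\rho<2$. In all three regimes, no predictor whose receptive radius is a small constant fraction of $w$ has error of smaller order. If $\rho\in(1,2)$ is unknown, the best error with a radius $r$ between $\sqrt w$ and this fraction is $w^{3/2}/r$, up to a factor $\sqrt{\log w}$.

## 1 Introduction

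Escape routing connects the pins of a circuit board to its boundary by disjoint wires of least total length (Yan and Wong 2010). It is a minimum-cost flow problem on a large grid, and so is a natural target for algorithms with predictions.

Chen, Yao, and Yin (2026) show that $\varepsilon$-relaxation needs only $O(\log\|\hat p-p^*\|_\infty)$ scaling phases when started from a prediction $\hat p$ of an optimal dual $p^*$. For escape routing, they obtain $\hat p$ from a convolutional network trained on boards with random pins. One network serves very different board sizes, but the speedup is much smaller than in their traffic application.

Their theory takes the error as given. It does not say whether an accurate predictor exists, or what such a predictor must see. This leads to the question: *How accurately can the duals of a random board be predicted, and how much does it help to look at the pins?*

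In this work, we answer this question for square boards without obstacles. The answer has a phase transition, and the duals are hardest to predict when exactly half of the boundary capacity is in use.

### Our contributions

**A closed-form prediction.** Let the board have side $w=2h$ and $2\rho w$ pins in expectation. We call $\rho$ the *load*. There are $4w$ exits, so loads above 2 are infeasible with high probability. Let $d(v)$ be the distance from $v$ to the outside, and let $i(v)$ be its distance to the nearer center line, rounded up. We predict

$$p^\rho_v=d(v)+\bigl(z_0-i(v)\bigr)_+,\qquad z_0=(2-2/\rho)_+\,h. \tag{1}$$

This is a pyramid, on which a cross-shaped ridge appears when $\rho>1$. The ridge ends where the expected number of pins in the cross equals its number of exits. Since (1) scales with $h$, one normalized shape serves all board sizes. Theorems 1 and 2 bound its error by $O(\sigma_\rho)$, where $\sigma_\rho$ is as follows.

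| Load | Error scale $\sigma_\rho$ | Binary scaling phases, up to $O(1)$ |
|---|---|---|
| $0<\rho<1$ | $\log h$ | $\log_2\log h$ |
| $\rho=1$ | $h^{2/3}$ | $\frac23\log_2h$ |
| $1<\rho<2$ | $h^{1/2}$ | $\frac12\log_2h$ |

For comparison, the zero prediction has error $\Theta(h)$. The transition lies in a practical range: on the test boards of Chen, Yao, and Yin, the number of pins divided by width plus height is between 0.77 and 1.31.

**Matching lower bounds.** No predictor with receptive radius $ch$, for a small constant $c$, improves the order of any entry of the table (Theorem 4). This holds for every model size and any amount of training data. We also determine the value of a larger radius when the load is unknown (Theorem 3).

### Related work

**Algorithms with predictions.** Dual warm starts are analyzed by Dinitz et al. (2021), Sakaue and Oki (2022), and Chen, Yao, and Yin (2026). These works bound the time in terms of the error, and bound the samples needed to compete with the best predictor in a class. Yavlovich et al. (2026) train neural dual predictors for assignment. To our knowledge, the size of the best error has not been studied for escape routing. Following Sakaue and Oki (2023), we measure error against the whole set of optimal duals.

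**Escape routing and random flows.** Chan, Chin, and Ting (2003) characterize edge-disjoint escape by rectangle cuts, and we reuse this idea. Aldous (2007) and Garet (2009) prove limit theorems for optimal flow values on random lattices. A single side of our board resembles linear probing (Pittel 1987; Chassaing and Louchard 2002). The exponent $2/3$ comes from a random walk with parabolic drift, as in Aldous (1997). The new difficulties are the interior capacities and the competition among the four sides.

**Locality lower bounds.** Loukas (2020) bounds the power of graph networks through their receptive fields, and Ravi (2026) does so for power flows. Our lower bounds use Le Cam's method and the perturbation approach to fluctuations of Chatterjee (2019).

## 2 Preliminaries

### Random escape routing

**Problem formulation.** The nodes are $V=\{\pm\frac12,\dots,\pm(h-\frac12)\}^2$. Adjacent nodes are joined by two opposite arcs. From each end of each row and column, an arc called an *exit* leads to a sink. All arcs have capacity 1 and cost 1. Each node is independently a *pin*, with supply $s_v=1$, with probability $\rho/h$. Other grid nodes have $s_v=0$.

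This simplifies the model of Chen, Yao, and Yin in three ways. Pins sit on grid nodes, their number is not fixed, and there are no obstacles. With a positive density of independent obstacles, a large board would contain a walled-in pin with high probability.

**Duality.** We fix the dual value of the sink at 0. The dual problem is to maximize

$$Q_s(p)=\sum_v s_vp_v-\sum_{\text{arcs }(u,v)}(p_u-p_v-1)_+ .$$

For a 0/1 flow, *complementary slackness* (CS) says that $p$ drops by at least 1 along used arcs, and by at most 1 along empty arcs. The *error* $\eta(\hat p)$ is the infinity norm distance from $\hat p$ to the set of optimal duals. Allowing a common shift changes it by a factor of at most two. Every event that mentions $\eta$ or an optimal dual is understood to include feasibility.

The next lemma is an instance of monotone comparative statics (Topkis 1978).

**Lemma 1.** *Let a 0/1 flow with net outflow $s'_v$ at each $v\in V$ satisfy CS with $\phi$.*

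*(a) If $s'\ge s$, the instance is feasible. For every optimal dual $p$, the minimum $p\wedge\phi$ is optimal, and $p_v\le\phi_v$ wherever $s'_v>s_v$.*

*(b) If $s'\le s$, then for every optimal dual $p$, the maximum $p\vee\phi$ is optimal, and $p_v\ge\phi_v$ wherever $s'_v<s_v$.*

*Proof.* In (a), deleting surplus paths gives a feasible flow. The function $Q_s$ is supermodular and $\phi$ maximizes $Q_{s'}$. Hence

$$0\ge Q_s(p\wedge\phi)-Q_s(p)\ge Q_s(\phi)-Q_s(p\vee\phi)\ge\sum_v(s'_v-s_v)(p_v-\phi_v)_+\ge0 .$$

Equality holds throughout, which proves (a). Part (b) is symmetric. ∎

### Probabilistic tools

We write "w.h.p." for probability $1-o(1)$ as $h\to\infty$, and always take $h$ large. The letter $c$ denotes positive constants that may change between uses.

**Fact 1.** *We use three standard inequalities.*

- *(Chernoff) Let $N$ be a sum of independent Bernoulli variables with mean $\theta t$. Then $(\theta e^{1-\theta})^t$ bounds $\Pr[N\ge t]$ if $\theta\le1$, and bounds $\Pr[N\le t]$ if $\theta\ge1$.*
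- *(Kolmogorov) For independent centered variables of total variance $S$, some partial sum reaches $t$ in absolute value with probability at most $S/t^2$.*
- *(Harris) If events are all increasing, or all decreasing, in the pin set, their intersection has probability at least the product of their probabilities.*

**Fact 2.** *Let $P$ be the law of the pins, with $\rho\le2$. Obtain $P'$ by multiplying the pin probability by $1+\tau$ on $k$ nodes, and put $\chi=\exp(4k\tau^2/h)$. Every event $\mathcal E$ satisfies*

$$P(\mathcal E)\ge P'(\mathcal E)^2/\chi,\qquad |P(\mathcal E)-P'(\mathcal E)|\le\sqrt{\chi-1}.$$

Indeed, the likelihood ratio has second moment at most $(1+4\tau^2/h)^k\le\chi$, and both claims follow by Cauchy–Schwarz.

## 3 A Closed-Form Dual Prediction

In this section, we bound the error of (1). The probability estimates in Lemmas 2 and 6 are proved in the appendix.

**Notations.** For $v=(v_1,v_2)$, let

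$$i(v)=\min(|v_1|,|v_2|)+\tfrac12,\qquad j(v)=\max(|v_1|,|v_2|)+\tfrac12,\qquad d(v)=h+1-j(v).$$

A grid step changes at most one of $i$ and $j$, and changes it by one. A node is *diagonal* if $i=j$. Its distance to the diagonal nodes is in general $j-i$.

The *index* $i(e)$ of an exit is the value of $i$ at its tail. The *lane* of $e$ consists of the $h-i(e)$ nodes whose unique shortest path to the sink is the straight path through $e$. The lanes partition the off-diagonal nodes.

An *interval* of exits is a set of consecutive exits on one side. Its *strip* is the union of their lanes, and $N(I)$ is the number of pins in the strip of $I$. For $X\subseteq V$, let $\partial X$ be the set of grid edges and exits with exactly one end in $X$.

### Loads up to one

Here (1) is simply $d$. For an optimal dual $p$, we write $g=p-d$.

**Theorem 1.** *For $0<\rho\le1$ and $\delta>0$, there is $K$ such that the following holds with probability at least $1-\delta$. Every optimal dual satisfies $g\le K\sigma_\rho$, and $\eta(d)\le K\sigma_\rho$.*

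The idea is that unused exits cut the board into strips, and that $g$ is bounded by a constant times their width. We need the following properties of random pins.

**Lemma 2.** *Let $\rho\le1$.*

*(a) W.h.p., $s(X)\le\frac34|\partial X|$ for every $X\subseteq V$.*

*(b) W.h.p., for all integers $m,m'\le h^2$ with $mm'\ge h\log h$, at most $50mm'/h$ pins have $j-i\le m$ and $i$ in any one range of $m'$ consecutive values.*

*(c) If $\rho<1$, there is $C$ such that w.h.p. $N(I)\le\frac{1+\rho}2|I|$ whenever $|I|\ge C\log h$.*

*(d) If $\rho=1$, let $\Delta(I)=\sum_{e\in I}i(e)/h$, so that $\Delta(I)\ge|I|^2/(4h)$. With probability $1-O(A^{-3})$, we have $N(I)\le|I|-\Delta(I)/2$ whenever $|I|\ge Ah^{2/3}$.*

By (a) and the max-flow min-cut theorem, the instance is feasible. Fix an integral optimal flow. It is acyclic, so it splits into arc-disjoint paths, one per pin. By CS, the remainder of a path after a node $u$ has length at most $p_u$. A *run* is a maximal interval of used exits.

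**Lemma 3.** *If an exit is unused, no path meets its lane. Moreover, $g\le0$ on this lane and at the tail of the exit.*

*Proof.* CS gives $p\le1$ at the tail. Suppose a lane node $u$ has $p_u\le d(u)$. A path through $u$ would have to continue straight to the unused exit, so there is none. The arc into $u$ from the next lane node $u'$ is therefore empty, and $p_{u'}\le p_u+1\le d(u')$. The claim follows by induction. ∎

Thus a path can leave the strip of a run only through an exit of that run or through a diagonal node. The next proof grows balls along empty arcs, as is done to find short augmenting paths in expanders (Motwani 1994).

**Lemma 4.** *Assume the event in Lemma 2(a). There is an absolute integer constant $C_1$ such that, with $C_2=C_1+1$, the following holds for every optimal dual and every integer $\ell\ge1$.*

*(a) If all runs have length at most $\ell$, then $g\le C_1\ell$.*

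*(b) Let $v$ lie in the strip of a run of length at most $\ell$, with $j(v)-i(v)>C_2\ell$. Then $g(v)\le C_1\ell$. If $v$ is a pin, its path ends in this run.*

*Proof.* Let $B_t$ be the set of nodes reachable from $v$ by at most $t$ empty grid arcs. By CS, $g(v)\le g(u)+2t$ for $u\in B_t$. It suffices to show that $B_t$ contains a node with $g\le0$ for some $t\le C_1\ell/2$.

Suppose not, and let $B=B_t$ for such a $t$. By Lemma 3, all exits in $\partial B$ are used. No edge carries flow in both directions, and the net outflow of $B$ is at most $\frac34|\partial B|$. So at most $\frac78$ of $\partial B$ carries flow outward. Since degrees are at most four,

$$|B_{t+1}|\ge|B|+|\partial B|/32. \tag{2}$$

We have $|\partial B|\ge4\sqrt{|B|}$, and we claim that also

$$|B|\le(2\ell+4)^2+(\ell+1)|\partial B|. \tag{3}$$

In case (a), start at any node of $B$ outside the central square of side $2\ell+4$. Walk parallel to a nearest side, initially toward its middle. The next $\ell+1$ nodes lie in consecutive lanes, one of which has an unused exit. So the walk leaves $B$ within $\ell+1$ steps.

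In case (b), $B$ meets neither a diagonal nor the lane of an unused exit, so it lies in the strip of $v$. A walk across the strip again leaves $B$ within $\ell+1$ steps. In both cases, each element of $\partial B$ is the first one crossed by at most $\ell+1$ walks. This proves (3).

By (2), $\sqrt{|B_t|}$ grows by at least a constant per step, so $|B_t|\ge2(2\ell+4)^2$ after $O(\ell)$ steps. From then on, (2) and (3) give a growth factor of at least $1+1/(64(\ell+1))$ per step. After $k\ell$ more steps, $|B_t|\ge\ell^2e^{ck}$. But $|B_t|\le(2t+1)^2=O(k^2\ell^2)$. This is a contradiction if $C_1$ is large.

Finally, suppose that the path of the pin $v$ in (b) first leaves the strip at a diagonal node $u$. Then $j(u)=i(u)\le i(v)+\ell$ and $p_v\ge d(u)$. Hence $g(v)\ge j(v)-i(v)-\ell>C_1\ell$, which we have excluded. ∎

*Proof of Theorem 1.* Call a run *long* if its length exceeds $\ell$. Call a pin a *stray* if it has $j-i\le C_2\ell$ and its path ends in a long run. By Lemma 4(b), every exit of a long run serves either a stray or a pin in the strip of a long run. So the number $D$ of strays satisfies

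$$\sum_{I\text{ long}}\bigl(|I|-N(I)\bigr)\le D. \tag{4}$$

Let $M$ be the greatest length of a run. Take $\ell=\lfloor\epsilon M\rfloor$ for a small constant $\epsilon$.

*Case $\rho<1$.* Suppose $\ell\ge C\log h$, where we may assume $C\ge1$. Then (4) and Lemma 2(b,c) give $\frac{1-\rho}2M\le50C_2\epsilon M$. This is false for small $\epsilon$, so $M=O(\log h)$.

*Case $\rho=1$.* Choose $A$ so that Lemma 2(d) fails with probability at most $\delta/2$, and suppose $\ell\ge Ah^{2/3}$. A path from $v$ through the exit $e$ has length at least $d(v)+|i(v)-i(e)|$. Lemma 4(a) therefore gives $|i(v)-i(e)|\le C_1M$.

Put $C_3=200C_2(2C_1+1)$, and call a long run *far* if all its indices exceed $C_3M$. A far run $I$ has $\Delta(I)\ge C_3\ell M/h$. By Lemma 2(b), the number of strays it receives is at most

$$50C_2(2C_1+1)\ell M/h\le\Delta(I)/4 .$$

All other strays have $i\le(C_3+1+C_1)M$, so there are $O(\epsilon M^2/h)$ of them, with an absolute implied constant. Now (4) and Lemma 2(d) give

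$$\frac{M^2}{16h}\le\frac14\sum_{I\text{ long}}\Delta(I)\le O(\epsilon M^2/h).$$

This is false for small $\epsilon$, so $M=O(Ah^{2/3})$.

In both cases, Lemma 4(a) gives $g\le C_1M=O(\sigma_\rho)$. The zero flow satisfies CS with $d$. By Lemma 1(b), $p\vee d$ is optimal, and it is within $C_1M$ of $d$. ∎

### Loads above one

The exits near the middle of each side are now oversubscribed, and their prices rise by order $h$.

**Theorem 2.** *For $1<\rho<2$ and $\delta>0$, there is $K$ such that the following holds with probability at least $1-\delta$. We have $\eta(p^\rho)\le K\sqrt h$, and every optimal dual is within $K\sqrt h$ of $p^\rho$ at every off-diagonal pin. The bounds are uniform on compact sets of loads.*

We apply Lemma 1 from both sides. The center lines and diagonals cut the board into eight *octants*, each a copy of $\{(i,j):1\le i\le j\le h\}$. Two octants may share diagonal nodes, but they share no arc. Each column $i$ of an octant ends in its own exit.

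A *trapezoid* $T$ is a nonempty intersection of an octant with a box $[i_1,i_2]\times[j_1,j_2]$, where the box is taken as small as possible. Let

$$\kappa(T)=(i_2-i_1+1)+\bigl|\{j\in[j_1,j_2]:j>i_2\}\bigr|.$$

**Lemma 5.** *Let $I$ be a set of consecutive columns of an octant, ordered in either direction. Allow only their exits, their arcs that increase $j$, and the arcs from each column of $I$ to the next. Let $b\ge0$ be an integer supply on $I$ with $b(T)\le\kappa(T)$ for all trapezoids.*

*(a) If the last $t$ columns have supply at most $t$ for every $t$, all the supply can be routed.*

*(b) If the first $t$ columns have supply at least $t$ for every $t$, part of the supply can be routed so as to use every exit of $I$.*

*Proof.* Consider a minimum cut with source side $X$. Its value is the supply outside $X$ plus the number of allowed arcs leaving $X$.

Let $Y$ be a connected component of $X$ that misses the last column, and let $T$ be its smallest enclosing trapezoid. An allowed arc leaves $Y$ in each of its columns, and another in each of its rows $j>i_2$. So at least $\kappa(T)\ge b(Y)$ arcs leave $Y$, and deleting $Y$ from $X$ does not increase the cut.

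All remaining components meet the last column. Together they meet exactly the last $t$ columns, for some $t\ge0$. The cut is then at least $t$ plus the supply in the other columns. This is at least the total supply in (a), and at least $|I|$ in (b). ∎

Fix $A\ge1$ and let $z_\pm=\lfloor z_0\pm A\sqrt h\rfloor$. In a given octant, let $N(u,u']$ count the pins in columns $u+1,\dots,u'$.

An integer $z$ is a *valley* if, in all octants, $N(z-t,z]\le t-1$ and $N(z,z+t]\le t-1$ for all $t\ge1$ for which the count is defined.

An integer $u$ is a *peak* if, in all octants and counting only off-diagonal pins, $N(u-t,u]\ge t+1$ for $1\le t\le u$ and $N(u,u+t]\ge t+1$ for $1\le t\le z_--u$.

**Lemma 6.** *Uniformly for $\rho$ in compact subsets of $(1,2)$, the following holds with probability $1-O(A^{-2})-o(1)$.*

*(a) Every trapezoid other than a single diagonal node has $s(T)\le\kappa(T)-1$.*

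*(b) Every range of length $h^{1/3}$ in $[z_+,h-1]$ contains a valley, and there is a peak $u\le h^{1/3}$.*

*Proof of Theorem 2.* Take $A$ large and assume these events. We use duals of the form $\phi_v=d(v)+f(i(v))$, where $f\ge0$ is 1-Lipschitz. Such a dual drops by at most 1 on every grid arc, by exactly 1 when $j$ increases, and by $1+f(i)$ on an exit of index $i$.

*Upper bound.* Let $Z$ be the set of valleys in $[z_+,h-1]$, and define $\overline\phi$ by

$$f(i)=\operatorname{dist}(i-\tfrac12,Z)-\tfrac12 .$$

Assign column $i$ to the valley nearest to $i-\frac12$, breaking ties downward. The columns assigned to $z$ form a block ending at $z$ and a block starting at $z+1$, either possibly empty. Order both blocks toward the valley. Then $f$ drops by 1 from each column to the next.

By Lemma 5(a), each octant can route all its pins along grid arcs where $\overline\phi$ drops by exactly 1. Diagonal pins are routed twice. We fill each exit that is still empty by adding supply at its tail. The resulting flow satisfies CS with $\overline\phi$ and has $s'\ge s$.

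The margins of one in Lemma 6(a) and in the definition of a valley let us also add a unit at any one off-diagonal node. By Lemma 1(a), every optimal dual is at most $\overline\phi$ at all such nodes.

*Lower bound.* Let $u$ be the peak, and define $\underline\phi$ by

$$f(i)=\bigl(z_--u+\tfrac12-|i-u-\tfrac12|\bigr)_+ .$$

This is positive exactly for $i\le z_-$. Order the blocks $[1,u]$ and $[u+1,z_-]$ away from the peak. By Lemma 5(b), off-diagonal pins can fill all their exits, even if any one pin is withheld. This flow satisfies CS with $\underline\phi$ and has $s'\le s$. By Lemma 1(b), every optimal dual is at least $\underline\phi$ at all pins.

Both $\overline\phi$ and $\underline\phi$ are within $2A\sqrt h$ of $p^\rho$. Hence so is the optimal dual $(p\vee\underline\phi)\wedge\overline\phi$. ∎

## 4 Local Predictors

In this section, we ask what can be gained by looking at the pins. A predictor is *$r$-local* if $\hat p_v$ is a function of $h$, the position $v$, and the pins within infinity norm distance $r$ of $v$. The function is otherwise arbitrary. Every purely convolutional network of receptive radius $r$ is $r$-local.

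### Predicting with an unknown load

**Theorem 3.** *Fix $1<\rho_1<\rho_2<2$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all integers $0\le r\le ch$.*

*(a) For every $r$-local predictor, there is a load in $[\rho_1,\rho_2]$ at which, with probability at least $1-\delta$,*

$$\eta(\hat p)\ge \frac{c\,h^{3/2}}{r+\sqrt h}.$$

*(b) One $r$-local predictor has error $O\bigl(h^{3/2}\sqrt{\log h}/(r+\sqrt h)\bigr)$ with probability at least $1-\delta$ at each of these loads.*

Thus, up to the logarithmic factor, a larger radius is useless until $r\approx\sqrt h$. After that, each doubling of the radius saves one scaling phase.

*Proof.* (a) Let $v^*$ be the first off-diagonal pin, in a fixed order, in the central square of radius $A\sqrt h$. Choose $A\ge1$ so that it exists with probability at least $1-\delta/4$. Both $v^*$ and $\hat p_{v^*}$ are determined by the central square of radius $R=r+A\sqrt h$.

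Put $q=\lceil4/\delta\rceil$ and $\gamma=\epsilon\sqrt h/R$. Consider the loads $\rho^{(t)}=\rho_1+t\gamma$ for $0\le t<q$. For a small constant $\epsilon$, they lie in $[\rho_1,\rho_2]$. By Fact 2, their laws on the square of radius $R$ are also within $\delta/4$ of each other in total variation.

Since $i(v^*)<z_0$, formula (1) at $v^*$ increases by at least $h\gamma/2$ between consecutive loads. So the events

$$\mathcal E_t=\Bigl\{v^*\text{ exists and }\bigl|\hat p_{v^*}-p^{\rho^{(t)}}_{v^*}\bigr|<h\gamma/4\Bigr\}$$

are disjoint. Some $\mathcal E_t$ has probability at most $\delta/4$ at load $\rho_1$, and hence at most $\delta/2$ at load $\rho^{(t)}$.

Apply Theorem 2 at this load with failure probability $\delta/4$. With probability at least $1-\delta$, we get $\eta(\hat p)\ge h\gamma/4-K\sqrt h$. This is at least $h\gamma/8$ when $R\le\epsilon h/(8K)$, which holds for small $c$.

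(b) If $r^2\le h\log h$, output $d$, which has error $O(h)$. Otherwise, each node estimates $\rho$ from the pin frequency in its window, clips the estimate to $[\rho_1,\rho_2]$, and evaluates (1). Each window has at least $r^2$ nodes. By Chernoff's bound, w.h.p. all estimates have error $O(\sqrt{h\log h}/r)$. Formula (1) is $2h$-Lipschitz in $\rho$, so Theorem 2 completes the proof. ∎

### Predicting with a known load

**Theorem 4.** *For each $0<\rho<2$, there is $c>0$ such that every $ch$-local predictor, even one designed for this load, has $\eta(\hat p)\ge c\,\sigma_\rho$ with probability at least $c$.*

For $\rho\le1$, we show that distant pins can force up the dual value of a given pin. Number the columns of the board by $k(v)=v_1+\frac12$. Call $v$ *$H$-high* if $v_2\ge|v_1|+H$.

**Lemma 7.** *Let $f:\mathbb Z\to[0,H]$ be 1-Lipschitz. Suppose some pins have arc-disjoint paths through $H$-high nodes to top exits, and these paths use the top exit of every column with $f>0$. Suppose each step goes up, or goes sideways with $f$ dropping by 1. Then every optimal dual has $g(v)\ge f(k(v))$ at every other $H$-high pin $v$.*

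*Proof.* Let $d_{\rm top}$ and $d'$ be the distances to the sink through the top side and through the other three sides. Put $\phi=\min(d_{\rm top}+f\circ k,\ d')$. This function is 1-Lipschitz on the grid, equals $d+f\circ k$ at $H$-high nodes, and is at most 1 at the tail of every exit that the paths do not use. So it satisfies CS with the paths, and Lemma 1(b) applies. ∎

*Proof of Theorem 4.* *Case $\rho>1$.* Run the proof of Theorem 3(a) with $\rho_1=\rho$, $\delta=\frac12$, and $r=\lfloor ch\rfloor$. It gives a load $\rho+O(h^{-1/2})$ at which the error is $\Omega(\sqrt h)$ with probability at least $\frac12$. Fact 2, applied to the whole board, has $\chi=O(1)$. So the same event has probability $\Omega(1)$ at load $\rho$.

*Case $\rho=1$.* Let $r<h/4$. Take $K$ from Theorem 1 with $\delta=0.1$, and put $L=10\lceil Kh^{2/3}\rceil$. Under the true law $P$, with probability at least $0.9$, all optimal duals have $g\le0.1L$.

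Let $v^*$ be the first pin with $|k(v)|\le L/10$ and $h/8\le v_2\le h/4$. It exists w.h.p. Let $U$ be the set of nodes with $-L<k(v)\le L$ and $v_2\ge8L$.

Obtain $P'$ by multiplying the pin probability by $1+A/\sqrt L$ on the nodes of $U$ with $v_2>h/2$. In Fact 2, $\chi=e^{O(A^2)}$. In particular, the instance is still feasible w.h.p. The pair $(v^*,\hat p_{v^*})$ has the same law under $P$ and $P'$.

*Select* the pins of $U$, other than $v^*$, that are alone in their row of $U$. Note that $L/h=O(1/\sqrt L)$, with a constant depending only on $K$. Under $P'$, the expected number of unselected pins of $U$ is $O(L^2/h)=O(\sqrt L)$. Each column of $U$ has $1+(A/2-O(1))/\sqrt L$ pins in expectation.

Take $A$ large. By the inequalities of Markov and Kolmogorov, the following all hold with $P'$-probability at least $0.9$:

- the instance is feasible, $v^*$ exists, and at most $3L$ pins are selected;
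- any $L/10$ or more consecutive columns of $U$ contain more selected pins than columns.

Match the selected pins to distinct integers so as to minimize their total horizontal displacement. By duality for this flow problem on a line, there is a 1-Lipschitz $f\ge0$ that vanishes at unmatched integers and drops by 1 at each step of each pin's displacement. Every integer is within $3L$ of an unmatched one. So $f\le3L$, and no pin moves more than $3L$.

Route each selected pin along its own row to its matched column, and then up. These paths satisfy Lemma 7 with $H=3L$.

Let $J(k)$ be the net number of selected pins that cross from column $k$ to column $k+1$. By conservation, $J(k')>J(k)$ whenever $k,k'\in[-L,L]$ and $k'-k\ge L/10$. If $J(0)\ge0$, then $J>0$ on $[L/10,L]$, so $f(L/10)\ge0.9L$. Otherwise $J<0$ on $[-L,-L/10]$, so $f(-L/10)\ge0.9L$. In both cases, Lemma 7 gives $g(v^*)\ge0.7L$ for every optimal dual.

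The event that $v^*$ exists and $\hat p_{v^*}>d(v^*)+0.4L$ has the same probability under both laws. If this probability is at least $\frac12$, then $P[\eta\ge0.3L]\ge0.4$. Otherwise $P'[\eta\ge0.3L]\ge0.4$, and Fact 2 gives $P[\eta\ge0.3L]\ge0.16/\chi$.

*Case $\rho<1$.* Let $r<h/8$ and $L=\lfloor\epsilon\log h\rfloor$. Expose all nodes with $v_2\le h/2$. W.h.p., we can choose a set $S$ of $\Omega(h/\log h)$ pins with $|v_1|\le h/8$ and $h/4\le v_2\le3h/8$, in columns more than $2L$ apart. The predictions on $S$ are now determined.

First suppose that $\hat p_v\le d(v)+L/2$ for at least half of $S$. Each nearby column contains an unexposed pin with probability bounded away from zero. For small $\epsilon$, all $2L+1$ columns around a given $v\in S$ do so with probability at least $h^{-1/2}$.

These events are independent, so w.h.p. one occurs in that half of $S$. Route one unexposed pin straight up in each of these columns, and apply Lemma 7 with $f(k)=(L-|k-k(v)|)_+$. It gives $g(v)\ge L$ for every optimal dual, so $\eta\ge L/2$.

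Otherwise $\hat p_v>d(v)+L/2$ for at least half of $S$. It then suffices to show that, w.h.p., all but $h^{1-c}$ pins of $S$ have $g\le L/4$ for every optimal dual.

Use (4) with $\ell=\lfloor L/(4C_1)\rfloor$. Lemma 2(b) gives $D=O(\log h)$. Call an interval *heavy* if $|I|>\ell$ and $N(I)>\frac{1+\rho}2|I|$. Then

$$\frac{1-\rho}2\sum_{I\text{ long}}|I|\le D+\sum_{I\text{ heavy}}N(I).$$

By Chernoff and Cauchy–Schwarz, the last sum has expectation at most $O(h)\sum_{t>\ell}te^{-ct}=h^{1-\Omega(1)}$. So w.h.p. at most $h^{1-c}$ exits lie in long runs. The pins of $S$ lie in distinct lanes and have $j-i\ge h/8$. Lemma 4(b) now gives the claim, and $\eta\ge L/4$. ∎

**Remark 1.** Chen, Yao, and Yin give their network the distance to the boundary and the distance to the nearest pin. The first feature is 0-local. The second is w.h.p. determined within radius $O(\sqrt{h\log h})$, so it adds only this amount to $r$. Their network also uses group normalization, which averages over the whole board and is not covered by our lower bounds. Theorem 4 shows that a network of small receptive radius needs some such global operation to improve on the order of the error of (1).

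**Remark 2.** The lower bounds concern the prediction error, and hence the running time guarantees stated in terms of it. They are not lower bounds on the measured running time of a solver.

## 5 Conclusion

In this work, we find the limit shape of the optimal duals in random escape routing, and the order of their deviation from it at every load below 2. Once the load is known, local information about the pins improves this prediction by at most a constant factor. It remains open how obstacles or node-disjoint wires change the limit shape. Another question is how many global pooling operations a network needs to reach polylogarithmic error above the critical load.

## A Omitted Proofs

### Proof of Lemma 2

(a) Both sides are additive over components, so let $X$ be connected. If its bounding box has sides $a$ and $b$, then $|\partial X|\ge2k$ for $k=a+b$. It suffices that every such box has fewer than $3k/2$ pins.

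For each $k\in[2,4h]$ there are at most $4h^2k$ boxes, each with mean at most $k^2/(4h)$. Chernoff's bound applies with $\theta\le k/(6h)\le\frac23$. A box fails with probability $O((k/h)^3)$ if $k\le\log^2h$, and at most $e^{-ck}$ otherwise. The sum over all boxes is $o(1)$.

(b) The mean is at most $16mm'/h$. By Chernoff's bound, each of the $O(h^6)$ choices fails with probability at most $h^{-20}$.

(c) There are $O(h^2)$ intervals, and $\mathbb E N(I)\le\rho|I|$. Apply Chernoff's bound and a union bound.

(d) Here $\mathbb E N(I)=|I|-\Delta(I)$. Let $m=2^tAh^{2/3}$, and let $k,t\ge0$ be integers. Consider the intervals with $m\le|I|<2m$ whose smallest index $i_0$ satisfies $km\le i_0-1<(k+1)m$. Each index occurs at most twice on a side, so

$$h\Delta(I)\ge|I|(i_0-1)+|I|^2/4\ge(k+1)m^2/4 .$$

All these intervals lie in at most eight fixed intervals of $O(m)$ exits, and each lane has variance at most 1. By Kolmogorov's inequality, one of them exceeds its mean by $\Delta(I)/2$ with probability $O\bigl(h^2/((k+1)^2m^3)\bigr)$. Summing over $k$ and $t$ gives $O(A^{-3})$. ∎

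### Proof of Lemma 6

(a) A trapezoid with $\kappa=1$ is a single diagonal node. One with $\kappa=2$ is either a single node, for which the claim is trivial, or one of $O(h)$ sets of at most three nodes that touch a diagonal. Each of these sets has two pins with probability $O(h^{-2})$.

Now let $\kappa(T)=k\ge3$. We have $k\le h$ and $|T|\le k(k+1)/2$, and there are $O(h^2k^2)$ such trapezoids. Chernoff's bound applies to the event $s(T)\ge k$ with $\theta\le\rho(k+1)/(2h)\le1-c$. Its probability is $O((k/h)^3)$ if $k\le\log^2h$, and at most $e^{-ck}$ otherwise. The sum over all trapezoids is $o(1)$.

(b) Let $m=\lceil\log^2h\rceil$. We first consider the conditions with $t\le m$.

Columns $i\ge z_0-m$ have mean at most $2-\rho+o(1)\le1-c$. Columns $i\le2h^{1/3}$ have mean at least $1+c$, even without their diagonal node. So each condition of length $t$, for a candidate valley or peak, fails with probability at most $e^{-ct}$.

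The valley conditions are decreasing events, and the peak conditions are increasing events. By Harris's inequality, a candidate satisfies all its conditions with $t\le m$ with probability at least

$$\prod_{t\ge1}(1-e^{-ct})^{16}>0 .$$

Candidates at distance $2m$ or more are independent. Hence w.h.p. each required range of length $h^{1/3}$ contains a successful candidate.

It remains to check the conditions with $t>m$, which we do for all candidates at once. With or without diagonal pins,

$$\mathbb E N(u,u']-(u'-u)=\frac{\rho}{2h}(u'-u)(z_0-u-u')+O(1). \tag{5}$$

Valley conditions have $u'\ge z_+$. For them, (5) is at most $-c(u'-u)$ if $u\ge z_0/2$, and at most $-cA\sqrt h$ otherwise.

Peak conditions have $u\le h^{1/3}$ and $u'\le z_-$. For them, (5) is at least $c(u'-u)$ if $u'\le z_0/2$, and at least $cA\sqrt h$ otherwise.

The conditions with margin $c(u'-u)$ all hold w.h.p., by Chernoff's bound and a union bound. Each octant has total variance $O(h)$. So by Kolmogorov's inequality, those with margin $cA\sqrt h$ all hold with probability $1-O(A^{-2})$. All constants depend only on the distance of $\rho$ from 1 and 2. ∎
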